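# Exact Worst-Case Error Growth in Residual-Gated Adaptive PD-like Control with a Square Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article determines how the worst-case ultimate error of the residual-gated adaptive PD-like controller of Dallabona, Puig, Blanke and Papageorgiou grows with the fault amplitude $\bar f$. The controller is taken with its recommended perfect-square regressor, fixed parameters, exact state measurements and an unconstrained input. Under the original threshold assumption on the residual, the error is asymptotic to an explicit constant times $\bar f^{1/4}\sqrt{\ln\bar f}$. When the residual is an instantaneous convex function of the fault magnitude, a bound independent of $\bar f$ exists if and only if that function satisfies the Keller–Osserman condition. When it does not, the growth is again determined with its constant. Any positive detection delay raises the order to $\bar f^{1/3}$, as if the gate were absent. The lower bounds are obtained from explicitly constructed recurring faults.

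## 1 Introduction

An adaptive gain used for fault tolerance should rise when a fault appears and fall when it is gone. Leakage [2] provides the second property, but it exposes the loop to a new transient whenever the fault returns. These repeated transients enter the ultimate error.

Two established approaches avoid the difficulty. In $\lambda$-tracking [3] and deadzone-adapted disturbance suppression [4, 5], the ultimate bound is independent of the disturbance size, but the adaptive gain never decreases. Funnel control [6] lets the gain decrease, using a feedback that is singular at the error boundary.

Lower bounds for adaptive loops go back to the bursting phenomenon [7], which Tsakalis [8] used to bound the worst-case performance of estimation algorithms. Karafyllis and Krstic [4, Example 2] showed, on a scalar plant, that replacing the deadzone by leakage makes the ultimate error grow with an unknown parameter. More recently, Rodrigues and Oliveira [9] bounded the residual error of a projection-based scheme in terms of its adaptation gain, and showed by examples that the order is attained for low relative degree.

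Dallabona et al. [1] proposed a different architecture, in which the adaptation rate of a leaky gain is driven by an integrator weighted by a fault residual. Their a priori error bound is linear in the fault amplitude, and their refined bound contains the adaptive gain itself. None of these works determines the worst-case error of this architecture, or how much the gate improves it.

For the perfect-square regressor recommended in [1], the article answers both questions by:

- deriving the exact large-fault asymptotics of the worst-case error for threshold and sublinear power residuals;
- characterizing the instantaneous convex residuals that give a bound independent of the fault size, with exact asymptotics for all other convex residuals;
- showing that under any positive detection delay the gate does not improve the order of growth.

## 2 Systems Class and Problem Formulation

The plant of [1] is a scalar, second-order, feedback-linearizable system. With PD gains $K_p+k$ and $K_d+ck$, its tracking error obeys

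$$\ddot e=-K_pe-K_d\dot e-kz-d-f,\qquad z\triangleq e+c\dot e, \tag{1}$$

where $f$ is the fault and $d$ collects disturbances and linearization errors. The gain $k$ and the gating variable $s$ evolve as

$$\dot k=\Gamma z^2-\sigma k,\qquad \Gamma\triangleq\begin{cases}p(\rho+\eta_ps),&|e|\ge h,\\ p(\rho+\eta_ns),&|e|<h,\end{cases} \tag{2}$$

$$\dot s=\begin{cases}r\,(|e|-h),&s>0,\\ r\,(|e|-h)_+,&s=0.\end{cases} \tag{3}$$

Here $r$ is the residual and $x_+=\max\{x,0\}$. The symbols $k,s,c,h,p$ stand for $\Delta K_p,s_p,c_{\rm lin},e_{\rm th},p_{12}$ in [1]. The regressor $pz^2$ results from the Lyapunov matrix recommended there, computed at the nominal gains. Write

$$\Gamma_0\triangleq p\rho,\qquad \eta\triangleq p\eta_p .$$

**Assumption 1.** The following conditions hold throughout.

1. All controller parameters are positive constants, and $cK_d>1$.
2. The signals $d,f,r$ are measurable, $|d|\le\bar d$, $|f|\le\bar f$, and $r$ is nonnegative and bounded.
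3. The initial values satisfy $k(0)\ge0$ and $s(0)\ge0$.

The inequality $cK_d>1$ is the condition under which the recommended matrix is admissible in [1].

Solutions are locally absolutely continuous and satisfy (1)–(3) almost everywhere, with $k,s\ge0$. The positive definite function $V=\frac12[(K_d+cK_p)e^2+2e\dot e+c\dot e^2]$ satisfies, for some $\lambda>0$,

$$\dot V=-K_pe^2-(cK_d-1)\dot e^2-kz^2-z(d+f)\le-\lambda V-kz^2-z(d+f). \tag{4}$$

Fix $V_0>0$ such that $V\le V_0$ implies $|e|\le h/2$. Appendix B shows that all solutions are bounded, and that $k\to0$ once $d$ and $f$ vanish.

A *characteristic* is a nondecreasing function $R:[0,\infty)\to[0,\infty)$ with $R(0)=0$. Two families are considered, for a fixed $\varepsilon>0$:

- **(P)** $R(v)=r_0v^\gamma$ for $v>\varepsilon$ and $R(v)=0$ otherwise, where $r_0>0$ and $0\le\gamma<1$;
- **(C)** $R$ is convex and $R(\varepsilon)>0$.

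> The problem is to determine, for fixed parameters and $\bar f\to\infty$, the quantity
> $$\mathcal E_R(\bar f)\triangleq\sup\ \limsup_{t\to\infty}|e(t)|,$$
> where the supremum is over all signals and solutions satisfying Assumption 1 and $r\ge R(|f|)$.

The lower bounds on $\mathcal E_R$ will use only $r=R(|f|)$, $d=0$, zero initial state and piecewise continuous faults.

## 3 Proposed Construction

The worst-case fault alternates between two phases, in the spirit of [7, 8]. A reset empties the gate and lets the gain leak away. A burst then drives the error outward.

The speed of the burst is suggested by a heuristic calculation. If $r=\kappa|f|$ and $|f|\approx kz$, the pair $(k,\Gamma)$ grows exponentially at a rate close to $\sqrt{\eta\kappa ez^3}$. Since $\dot e=(z-e)/c$, the growth per unit displacement is smallest at $z=3e$. Section 4 proves that this speed is asymptotically optimal.

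### Reset Mechanism

**Lemma 1.** *Let $d=0$ and $r(t)=R(|f(t-\tau)|)$, where $\tau\ge0$ and $R(\bar f)>0$. Every solution on a finite interval can be continued, with a piecewise constant fault, to a state in which*

$$s=0,\qquad k\le1,\qquad |e|+|\dot e|\le h/2,$$

*and $f$ has been zero for a time at least $\tau$.*

Such a state is called a *rest state*.

*Proof.* Apply $f=0$ until $V\le V_0$, which takes finite time by (4). During this phase, at any contact with $|e|=h$, either $\dot e\ne0$ or $\ddot e=-(K_p+k)e\ne0$. The contacts are therefore isolated, and the solution is obtained by concatenation.

Next apply $f=\pm\bar f$, starting with $zf\ge0$ and reversing the sign whenever $zf$ falls to $-\lambda V_0$. By (4), the inequality $V\le V_0$ persists. The switches do not accumulate, because $\dot z$ is bounded and $z$ must travel $2\lambda V_0/\bar f$ between them. After a time $\tau$, one has $\dot s\le-R(\bar f)h/2$ while $s>0$, so $s$ reaches zero.

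Finally apply $f=0$ again. Then $s$ remains zero and $e,\dot e,k\to0$. ∎

### Burst Mechanism

**Lemma 2.** *There is a constant $C$, depending only on $K_p,K_d,c,h,\Gamma_0$, with the following property. For $R$ of type (C), let $S=R$. For $R$ of type (P) and $\bar f>\varepsilon$, let $S(v)=\kappa v$ with any $\kappa\ge R(\bar f)/\bar f$. If $E>h$ and $v_0$ satisfy*

$$CE\le v_0\le\bar f,\qquad \eta v_0S(v_0)\ge C^2E^2,\qquad \frac{c\sqrt{27\eta}}4E^2\le\int_{v_0}^{\bar f}\frac{dv}{\sqrt{vS(v)}}, \tag{5}$$

*then $\mathcal E_R(\bar f)\ge E$.*

*Proof.* Take $d=0$ and start from a rest state. Time is restarted at each step.

*Step 1: reaching the threshold.* Fix a smooth nondecreasing function $\varphi$ on $[0,1]$ that vanishes on $[0,\frac12]$ and has $\varphi(1)=h$ and $\dot\varphi(1)=2h/c$. Fix also a smooth $\chi:[0,1]\to[0,1]$ that equals one near $0$ and vanishes on $[\frac12,1]$. Prescribe

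$$e(t)=\varphi(t)+\chi(t)\,\big(e(0)+t\dot e(0)\big).$$

Since $|e|\le h$, the gate stays at $s=0$. Equation (2) then determines $k$, and (1) determines $f$. Both are bounded by a constant $C_1$ depending only on $K_p,K_d,c,h,\Gamma_0$. Put $k_0=\frac13(K_p+2K_d/c+4/c^2)$ and choose

$$C>\max\{C_1/h,\ 3(C_1+k_0),\ \sqrt{27}\,\Gamma_0\}.$$

Then $|f|\le\bar f$ during this step.

*Step 2: exponential burst.* Continue with $e=h\exp(2t/c)$ until $e=E$. Along this trajectory $z=3e$, and the required fault is

$$f=-3(k+k_0)e. \tag{6}$$

In case (C), take $r=R(|f|)$. In case (P), take for the moment the fictitious residual $r=R(\bar f)|f|/\bar f$. In both cases $(k,\Gamma)$ solves a locally Lipschitz equation, and $r\le S(|f|)$.

Let primes denote derivatives with respect to $\vartheta=c(e^2-h^2)/4$, so that $d\vartheta=e^2dt$. Define $Y=3E(k+k_0)$ and $Z=27E\Gamma$. Then $|f|=Ye/E\le Y$. Since $S$ is convex and $S(0)=0$,

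$$Y'\le Z,\qquad Z'\le27\eta\,\frac Ee\,S\!\left(\frac{Ye}E\right)\le27\eta S(Y).$$

Let $U$ solve $U'=\sqrt{27\eta US(U)}$ with $U(0)=v_0$. By (5), $U\le\bar f$ for $\vartheta\le cE^2/4$. Writing $U'=U\sqrt{27\eta S(U)/U}$ and using that $S(v)/v$ is nondecreasing gives $U''\ge27\eta S(U)$ almost everywhere.

The choice of $C$ ensures $Y(0)<U(0)$ and $Z(0)<U'(0)$. While $Y<U$, the difference $Z-U'$ is nonincreasing and hence negative, so $Y-U$ decreases. Thus $Y<U$ and $Z<U'$ throughout, and the error reaches $E$ with $|f|\le\bar f$.

*Step 3: pulse-width modulation in case (P).* This is the standard chattering argument [12]. Divide the duration of Step 2 into $n$ equal intervals. Let $f_n\in\{-\bar f,0\}$ be piecewise constant, with the same integral as (6) over each interval.

The true residual of $f_n$ is $-R(\bar f)f_n/\bar f$. Therefore, in the region $e\ge h$, both $f_n$ and $f$ drive the same polynomial system $\dot X=F_0(X)+F_1(X)f$, where $X=(e,\dot e,k,\Gamma)$. Let $X_n$ and $X$ be the corresponding solutions of this system.

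Integration by parts gives $\int_0^tF_1(X)(f_n-f)\to0$ uniformly in $t$. Gronwall's inequality then gives $X_n\to X$ uniformly. Since $\dot e\ge2h/c$, the function $e_n$ is increasing for large $n$. Hence $X_n$ stays in $e\ge h$ and solves the true closed loop, and its final error tends to $E$.

Alternate these bursts with Lemma 1, letting $n\to\infty$ in case (P). Each cycle lasts at least one time unit, so the resulting solution is defined on $[0,\infty)$ and has $\limsup|e|\ge E$. ∎

## 4 Main Result

All the matching upper bounds follow from one estimate. Choose $a>h$, $v_0>0$ and a nondecreasing, locally Lipschitz function $\kappa:[v_0,\infty)\to(0,\infty)$ such that

$$r(t)\ge\kappa(v)\,\big(|f(t)|-v\big)\qquad\text{for all }v\ge v_0,\ t\ge0. \tag{7}$$

Define

$$L=\sqrt{27\eta(1-h/a)},\qquad \omega_0=\kappa(v_0)^{-1/2},\qquad \theta=\frac{v_0}{\omega_0\Gamma_0},\qquad \beta=\sqrt{c\Gamma_0},$$

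$$\nu=\min\Big\{\frac{K_p}{K_d},\frac1{2c}\Big\},\qquad \bar v=\max\{v_0,\bar f\},\qquad \mathcal I=\int_{v_0}^{\bar v}\frac{dv}{v\sqrt{\kappa(v)}},$$

$$\delta=\frac{3+\sigma+1/c}{\sqrt{a\beta}}+\frac{2\sigma\omega_0}{La^2}+\frac{L\theta}a\Big(1+\frac{\bar d}{v_0}\Big). \tag{8}$$

**Lemma 3.** *If (7) holds and $16\delta\le c\nu$, every solution reaches $|e|\le a$ in finite time, and from that time on*

$$(1-16\delta)\,e^2\le a^2+\frac{4\mathcal I+9\omega_0}{cL}. \tag{9}$$

The proof is given in Appendix A. Below, $\sim$ means that the ratio tends to one as $\bar f\to\infty$, with all other data fixed.

**Theorem 1.** *For $R$ of type (P),*

$$\mathcal E_R(\bar f)\sim\left(\frac{(1+3\gamma)^2}{27c^2\eta r_0}\right)^{1/4}\bar f^{(1-\gamma)/4}\sqrt{\ln\bar f}. \tag{10}$$

*In particular, suppose as in [1] that $r\ge r_{\rm th}>0$ when $|f|>\varepsilon$, and $r<r_{\rm th}$ when $f=0$. The worst-case ultimate error over this class is asymptotic to*

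$$\left(\frac{\bar f\,\ln^2\bar f}{27\,c^2\,p\,\eta_p\,r_{\rm th}}\right)^{1/4}. \tag{11}$$

*Proof.* Let $\kappa\equiv r_0\bar f^{\gamma-1}$, so that $\omega_0=\kappa^{-1/2}\to\infty$. The square of the right side of (10) is

$$E_*^2=\frac{(1+3\gamma)\,\omega_0\ln\bar f}{c\sqrt{27\eta}}.$$

For the upper bound, choose $v_0=\omega_0^{3/2}$ and $a=\omega_0^{1/2}(\ln\bar f)^{1/4}$. Condition (7) holds once $v_0\ge\varepsilon$, because $R(|f|)\ge\kappa|f|$ whenever $\varepsilon<|f|\le\bar f$. Since $\theta=\omega_0^{1/2}/\Gamma_0$ and $L\to\sqrt{27\eta}$, every term of (8) tends to zero. Moreover,

$$\mathcal I=\omega_0\ln\frac{\bar f}{v_0}\sim\Big(1-\frac34(1-\gamma)\Big)\omega_0\ln\bar f=\frac{1+3\gamma}4\,\omega_0\ln\bar f,$$

and $a^2+\omega_0=o(\mathcal I)$. Hence (9) gives $\mathcal E_R\le(1+o(1))E_*$.

For the lower bound, fix $\mu\in(0,1)$ and take $E=\mu E_*$ and $v_0=CE/\sqrt{\eta\kappa}$. The first two conditions in (5) hold for large $\bar f$. Also $\ln v_0=\frac32\ln\omega_0+O(\ln\ln\bar f)$, so the integral in (5) is asymptotic to $c\sqrt{27\eta}\,E_*^2/4$. The third condition therefore holds eventually, and Lemma 2 gives $\mathcal E_R\ge\mu E_*$.

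For (11), take $\gamma=0$ and $r_0=r_{\rm th}$. Every residual allowed in [1] satisfies $r\ge R(|f|)$, and $r=R(|f|)$ is itself allowed. ∎

For $R$ of type (C), define

$$I(\bar f)\triangleq\int_\varepsilon^{\bar f}\frac{dv}{\sqrt{vR(v)}}.$$

Since $\frac v2R(\frac v2)\le\int_0^vR\le vR(v)$, the condition $I(\infty)<\infty$ is equivalent to $\int^\infty(\int_0^vR)^{-1/2}dv<\infty$. This is the Keller–Osserman condition [10, 11], which governs blow-up for $U''=R(U)$.

**Theorem 2.** *For $R$ of type (C), $\mathcal E_R$ is bounded if and only if $I(\infty)<\infty$. More precisely:*

1. *If $I(\infty)=\infty$, then*
$$\mathcal E_R(\bar f)\sim\frac{2\sqrt{I(\bar f)}}{(27c^2\eta)^{1/4}}. \tag{12}$$
2. *If $I(\infty)<\infty$, then for every $e_{\rm lim}>h$ there is a value $\rho_*$, independent of $\bar f$ and of the initial state, with the following property. For $\rho\ge\rho_*$, every solution satisfies $|e|\le e_{\rm lim}$ after a finite time, and at all times if $|e(0)|\le h$.*

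*Proof.* By convexity, $\kappa(v)=R(v)/v$ is nondecreasing and locally Lipschitz on $[\varepsilon,\infty)$, and it satisfies (7). Take $v_0=\varepsilon$ and $\bar f\ge\varepsilon$. Then $\mathcal I=I(\bar f)$, while $\delta$ does not depend on $\bar f$ and tends to zero as $a\to\infty$.

If $I(\infty)<\infty$, one large fixed $a$ in (9) shows that $\mathcal E_R$ is bounded. If $I(\infty)=\infty$, the choice $a=I(\bar f)^{1/4}$ gives the upper bound in (12).

For the lower bound, let $E$ be $\mu$ times the right side of (12), where $\mu\in(0,1)$. Take $v_0=CE\max\{1,(\eta\kappa(\varepsilon))^{-1/2}\}$, which exceeds $\varepsilon$ for large $\bar f$. Then

$$I(v_0)\le\kappa(\varepsilon)^{-1/2}\ln(v_0/\varepsilon)=o(I(\bar f)).$$

Thus $v_0<\bar f$ and (5) holds eventually, so Lemma 2 applies.

For item 2, fix $a\in(h,e_{\rm lim})$. For large $\rho$, define $v_0\ge\varepsilon$ by $v_0R(v_0)=\Gamma_0$, so that $\theta=\Gamma_0^{-1/2}$. As $\rho\to\infty$, both $v_0$ and $\beta$ tend to infinity. Convergence of $I$ forces $\kappa(v)\to\infty$, so $\omega_0\to0$. It also gives $\mathcal I\le I(\infty)-I(v_0)\to0$.

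Consequently $\delta\to0$, and the bound on $|e|$ supplied by (9) tends to $a$, uniformly in $\bar f$. ∎

The preceding results use residuals that react instantly, as assumed in [1]. The next result shows what a delay costs.

**Theorem 3.** *There is a constant $C_2$ such that, for all large $\bar f$, every solution has $\limsup|e|\le C_2\bar f^{1/3}$, whatever the residual.*

*Conversely, let $r(t)=R(|f(t-\tau)|)$ with $\tau>0$ and any characteristic $R$, including $R\equiv0$. There is a constant $C_3>0$ such that, for all large $\bar f$, some fault produces $\limsup|e|\ge C_3\bar f^{1/3}$.*

*Proof.* Take $v_0=\bar f$, so that (7) holds trivially and $\mathcal I=0$. Choose $\kappa\equiv\bar f^{-4/3}$ and $a=A\bar f^{1/3}$ with $A\ge1$. Then $\omega_0=\bar f^{2/3}$, $\theta=\bar f^{1/3}/\Gamma_0$ and $\delta=o(1)+O(1/A)$. For a large fixed $A$, (9) gives the upper bound.

For the lower bound, take $d=0$ and start from a rest state. With $\varphi,\chi$ as in Lemma 2 and $E\ge1$, prescribe

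$$e(t)=\frac Eh\,\varphi(t/\tau)+\chi(t/\tau)\big(e(0)+t\dot e(0)\big),\qquad 0\le t\le\tau .$$

The residual vanishes during this interval, so $\Gamma=\Gamma_0$. Since $e,\dot e,\ddot e=O(E)$, equation (2) gives $k=O(E^2)$ and (1) gives $f=O(E^3)$, uniformly over rest states.

The fault is therefore admissible for $E=C_3\bar f^{1/3}$ with $C_3$ small, and $e(\tau)=E$. Repeat the burst using Lemma 1. If $R\equiv0$, the gate never charges and the relay phase of that lemma is omitted. ∎

## 5 Parameter Influence and Tuning Guidelines

### 5.1 Selection of the Residual

The order of growth is set by the residual alone. The leading constants in (10) and (12) do not depend on $\bar d,\rho,\eta_n$ or $\sigma$. The controller enters them only through $c^2p\eta_p$, so halving a constant through $\eta_p$ requires a sixteenfold increase.

The exponent $1/4$ in (11) does not come from fast switching of the fault. Along the smooth burst of Step 2, any residual bounded by a constant gives $\Gamma=O(E)$, $k=O(E^3)$ and $f=O(E^4)$. Modulation contributes only the logarithmic factor.

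### 5.2 Positive Modulation Tuning: $\eta_p$ and $\rho$

Lemma 2 also gives a necessary tuning condition. Consider the threshold residual, and fix $K_p,K_d,c,h,p,\rho$ and $e_{\rm lim}>h$. For large $\bar f$, the requirement $\mathcal E_R(\bar f)\le e_{\rm lim}$ forces

$$\eta_p>\frac{\bar f\,\ln^2\!\big(\bar f/(2Ce_{\rm lim})\big)}{27\,c^2\,p\,r_{\rm th}\,e_{\rm lim}^4}, \tag{13}$$

however $\sigma$ and $\eta_n$ are chosen.

To see this, take $E=2e_{\rm lim}$, $v_0=CE$ and $\kappa=16\ln^2(\bar f/v_0)/(27c^2\eta E^4)$. These values satisfy (5) once $\bar f$ exceeds a level independent of $\eta_p,\eta_n,\sigma$. If (13) failed, then $\kappa\ge r_{\rm th}/\bar f$, and Lemma 2 would give $\mathcal E_R\ge2e_{\rm lim}$.

The guideline for $\eta_p$ in [1] is derived for a single fault onset and grows linearly with its amplitude. By (13), it cannot by itself secure the error limit against large recurring faults.

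The offset $\rho$, which serves in [1] to keep the adaptation rate positive, also has a role in performance. With a residual such as $r=f^2$, Theorem 2 shows that one sufficiently large $\rho$ secures the limit for every fault amplitude. The gain stays bounded along each solution and decays once the perturbations vanish.

## 6 Case Study: Positioning System

The positioning loop of [1] has $K_p=450$, $K_d=35$, $c=0.0322$, $p=1/900$ and $\eta_p=2.2\times10^8$. Hence $cK_d>1$ and $(27c^2\eta)^{-1/4}\approx0.110$. With $f$ in the units of (1), the theorems give the following values.

| Residual | Worst-case ultimate error as $\bar f\to\infty$ |
|---|---|
| absent or delayed | order $\bar f^{1/3}$ |
| binary, $r_{\rm th}=1$ | $0.110\,\bar f^{1/4}\sqrt{\ln\bar f}$ |
| $R(v)=v$ | $0.220\,\sqrt{\ln\bar f}$ |
| $R(v)=v\ln^2(1+v)$ | $0.220\,\sqrt{\ln\ln\bar f}$ |
| $R(v)=v\ln^3(1+v)$ or $R(v)=v^2$ | bounded |

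These are asymptotic statements over arbitrary bounded faults. They do not predict the response to the particular friction fault simulated in [1].

## 7 Conclusions

The large-fault growth of the worst-case ultimate error was determined for the gated PD-like controller with a square regressor. Under the original residual assumption, the linear bound improves to $\bar f^{1/4}\sqrt{\ln\bar f}$, and neither this order nor its constant can be improved further. For instantaneous convex residuals, the Keller–Osserman condition marks exactly where the error becomes bounded independently of the fault size.

Indefinite regressors, residuals produced by dynamic filters, measurement noise and input saturation remain to be studied.

## Appendix A: Ultimate Bound Derivation

This appendix proves Lemma 3. By symmetry, it suffices to consider an interval on which $e\ge a$. There $\Gamma\ge\Gamma_0$ is nondecreasing, and

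$$\dot\Gamma=\eta r(e-h)\ge L^2er/27 .$$

All differential relations below hold almost everywhere.

**Step 1: the fault charges the gate.** The function $G(v)=v\sqrt{\kappa(v)}$ is increasing, has a Lipschitz inverse, and satisfies $G(v_0)=\theta\Gamma_0$. Define $v(t)\in[v_0,\bar v]$ by $G(v)=\min\{\theta\Gamma,G(\bar v)\}$, and set

$$\omega=\kappa(v)^{-1/2},\qquad m=\frac{9v}{L\theta},\qquad J=\int_{v_0}^{v}\frac{dx}{x\sqrt{\kappa(x)}}+\omega_0-\omega .$$

These functions are locally absolutely continuous, with $m$ nondecreasing and $\omega\le\omega_0$ nonincreasing. Moreover,

$$0\le J\le\mathcal I+\omega_0,\qquad \dot J=\omega\frac{d}{dt}\ln G(v)\ge\omega\frac{\dot m}m\ge0. \tag{A1}$$

While $v<\bar v$, one has $\Gamma=v/(\omega\theta)$ and $\dot J=\omega\dot\Gamma/\Gamma$. Thus (7) gives

$$\dot J\ge\frac{L^2\theta e}{27}\Big(\frac{|f|}v-1\Big)=\frac{Le}3\,\frac{|f|}m-\frac{L^2\theta e}{27}. \tag{A2}$$

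When $v=\bar v$, the right side is nonpositive, so (A2) still holds.

**Step 2: the gate charges the gain.** Let $q=k/m$. Since $\omega\Gamma\ge v/\theta=Lm/9$, equations (2) and (A1) give

$$\omega\dot q\ge\frac L9z^2-q\,(\sigma\omega_0+\dot J).$$

Put $\hat q=\min\{q,3\}$ and $\psi(q)=-(3-\hat q)^3/12$. Then

$$-\tfrac94\le\psi\le0,\qquad \psi'(q)=\tfrac14(3-\hat q)^2,\qquad 0\le q\psi'(q)\le1 .$$

Multiplying the inequality for $\omega\dot q$ by $\psi'(q)$ and using $\dot\omega\psi\ge0$ yields

$$\frac d{dt}(J+\omega\psi)\ge\frac L9\psi'(q)\,z^2-\sigma\omega_0. \tag{A3}$$

**Step 3: outward motion requires a fault.** Momentum can carry the error outward while the residual is zero. This effect is accounted for by a bounded angle, suggested by the elliptic orbits of classical high-gain adaptation [6, Section 1.1.1]. Define

$$\zeta=\dot e+\nu e,\qquad N=\sqrt{a\beta},\qquad K=k+Nm,\qquad w=\frac{\beta\zeta_+}K,\qquad \Theta=\frac{\arctan w}\beta,$$

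so that $0\le\Theta\le\pi/(2\beta)$.

Suppose $\zeta>0$. Since $c\nu\le\frac12$,

$$z=c\zeta+(1-c\nu)e\ge c\zeta+e/2 .$$

Also $\nu<K_d$ and $\dot e>-\nu e$, so $-(K_d-\nu)\dot e\le K_pe$. Equations (1) and (2) therefore give

$$\dot\zeta\le|f|+\bar d-kz,\qquad \dot K\ge\beta^2\zeta z-\sigma K .$$

It follows that

$$(1+w^2)\dot\Theta=\frac{\dot\zeta}K-\frac{\zeta\dot K}{K^2}\le\frac{|f|+\bar d}{Nm}-\Big(\frac kK+w^2\Big)z+\frac{\sigma w}\beta .$$

Divide by $1+w^2$ and use

$$\frac{k/K+w^2}{1+w^2}\ge\frac kK,\qquad \frac w{1+w^2}\le\frac12,\qquad \frac{Nk}K=\frac{Nq}{N+q}\ge\hat q-\frac9N .$$

The result is

$$\frac{|f|}m\ge\Big(\hat q-\frac9N\Big)z+N\dot\Theta-\frac{\bar d}m-\frac{N\sigma}{2\beta}. \tag{A4}$$

**Step 4: combination.** Define $W=2J+\omega\psi-\frac13NLe\Theta$. The claim is that

$$\dot W\ge(1-16\delta)Lc\,e\dot e+\tfrac12\delta La^2. \tag{A5}$$

First suppose $\zeta>0$. Put $y=z/(3e)\ge\frac16$ and $\Phi=\frac14(3-\hat q)^2y^2+\hat qy$. Adding (A2) and (A3) and inserting (A4) gives

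$$\dot W\ge Le^2\Phi-Lez\left[\frac3N+\frac{N\sigma}{6\beta z}+\frac{N\dot e\,\Theta}{3ez}+\frac{\sigma\omega_0}{Lez}+\frac{L\theta}{27z}\Big(1+\frac{\bar d}v\Big)\right].$$

Since $e\ge a$, $z\ge a/2$, $\dot e\le z/c$ and $N^2=a\beta$, the bracket is at most

$$\frac1N\Big(3+\frac\sigma3+\frac\pi{6c}\Big)+\frac{2\sigma\omega_0}{La^2}+\frac{2L\theta}{27a}\Big(1+\frac{\bar d}{v_0}\Big)\le\delta .$$

The function $\Phi$ satisfies

$$\Phi-(3y-1)=\Big(\frac{(3-\hat q)y}2-1\Big)^2\ge0,\qquad \frac\Phi y\ge\frac{(3-\hat q)^2}{24}+\hat q\ge\frac38 .$$

Equivalently, $e^2\Phi\ge ce\dot e$ and $e^2\Phi\ge ez/8$. Combining these with weights $1-16\delta$ and $16\delta$ gives

$$\dot W\ge(1-16\delta)Lc\,e\dot e+\delta Lez,$$

which implies (A5).

On the set where $\zeta\le0$, the function $e\Theta$ vanishes, and so does its derivative almost everywhere. Hence (A1) and (A3) give $\dot W\ge-\sigma\omega_0\ge-\frac12\delta La^2$. On the other hand, $\dot e\le-\nu e$ and $16\delta\le c\nu\le\frac12$ give

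$$(1-16\delta)Lc\,e\dot e\le-8\delta La^2 .$$

Thus (A5) holds in this case too.

**Step 5: integration.** By (A5), the function $B=\frac12(1-16\delta)Lce^2-W$ decreases at a rate of at least $\frac12\delta La^2$. It is bounded below, because $W\le2(\mathcal I+\omega_0)$. The solution therefore cannot remain in $e\ge a$ forever.

Every subsequent excursion above $a$ starts at $e=a$, where

$$W\ge-\frac94\omega_0-\frac{\pi La^2}{6N}\ge-\frac94\omega_0-\delta Lca^2 .$$

Monotonicity of $B$ during the excursion gives

$$\tfrac12(1-16\delta)Lce^2\le\tfrac12(1-14\delta)Lca^2+2\mathcal I+\tfrac{17}4\omega_0,$$

and (9) follows. ∎

## Appendix B: Boundedness and Gain Discharge

Let $M=\bar d+\bar f$. Since $|z|=O(\sqrt V)$, inequality (4) shows that $V$ is bounded. Hence $\dot s$ is bounded, and no solution escapes in finite time.

Choose $k_*>0$ and then $\Gamma_*>0$ such that

$$\frac{M^2}{k_*}\le\lambda V_0,\qquad \frac{(\sigma+2\lambda)k_*^2}{\Gamma_*}\le\lambda V_0 .$$

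Choose $s_*$ such that $s\ge s_*$ implies $\Gamma\ge\Gamma_*$. While $s\ge s_*$, the bounded function $H=V+(k_*-k)_+^2/(2\Gamma_*)$ satisfies

$$\dot H\le-\lambda V-k_*z^2+M|z|+\frac{\sigma k_*^2}{4\Gamma_*}\le-\lambda H+\frac{\lambda V_0}2 .$$

There is consequently a time $T$ such that $H\le V_0$, and hence $\dot s\le0$, whenever $s\ge s_*$ has held for a duration $T$. This gives

$$s\le\max\{s_*,s(0)\}+T\|\dot s\|_\infty .$$

By (2), $k$ is bounded as well. If $d=f=0$ from some time on, (4) gives $z\to0$, and (2) then gives $k\to0$. ∎
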